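# The Representation Learned by TD-learning on Non-reversible Markov Chains: Convergence and a Sharp Approximation Factor

Claude

*Autonomous unpublished manuscript*

## Abstract

With fixed features, on-policy TD-learning converges on every Markov chain, and its error is within a constant factor of the best that those features allow. We prove a counterpart for learned features. Consider end-to-end TD-learning with $k$ shared features and a linear head that starts near-isotropic and is updated slowly. On every finite irreducible chain, and from almost every such initialization, the long-run squared value error is at most
$$O_\gamma\Big(\big(\tfrac{k+1}{k+1-r}\big)^{\frac2\pi\arcsin\gamma}\Big)$$
times that of the best representation with $r\le k$ features. This order is attained for all $\gamma$, $k$ and $r$. Under an eigenvalue gap, the parameters converge and the representation spans an explicit dominant invariant subspace. Convergence extends to wide nonlinear networks trained on one sampled trajectory, and to equal learning rates when many random rewards are predicted. With a fast head, convergence to the dominant subspace can fail.

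## 1 Introduction

The theory of temporal difference (TD) learning (Sutton, 1988) rests on a theorem of Tsitsiklis and Van Roy (1997). It states that on-policy TD with fixed features converges, and that the limit competes with the best linear combination of those features. Practical agents also train their features by TD. The natural benchmark is then the best possible representation. Which representation does TD-learning find, and how good is it?

Tang and Munos (2023) study this question for the bilinear model $\Phi w$. They show that a weighted value error decreases on reversible chains, and that a spectral objective improves on symmetric chains with isotropic rewards. They leave open whether the error reaches its smallest critical value, what the representation converges to, and what happens without reversibility or with nonlinear networks. Le Lan et al. (2023) describe the critical points on general chains and propose that TD selects the dominant invariant subspace. Section 6 discusses these and other works.

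Without reversibility, TD is not a gradient flow, and the matrix that governs it need not be normal. Our results are as follows.

**A sharp approximation factor.** Put $\alpha=\frac2\pi\arcsin\gamma$. With a slow head, the worst-case ratio between the error of TD and that of the best representation of the same size $k$ is $\Theta_\gamma(k^\alpha)$. Giving TD twice as many features as its competitor makes the ratio $O_\gamma(1)$. These ratios do not depend on the number of states or rewards (Section 4).

**The limiting representation.** Under an eigenvalue gap, the dynamics converge and the weighted error reaches its minimum over all critical points. We identify the limit, and show that it is also reached with random auxiliary rewards, nonlinear networks and sampled transitions (Section 5).

**The time scales matter.** If the head is solved exactly at each instant, as in the representation analyses of both papers above, a non-dominant subspace can attract an open set of initializations (Section 5.3).

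## 2 Background

A fixed policy induces an irreducible transition matrix $P$ on $n$ states. Let $D$ be the diagonal matrix of its stationary distribution, and let $\gamma\in(0,1)$. The columns of $R\in\mathbb R^{n\times h}$ are $h$ reward functions, with values $V=(I-\gamma P)^{-1}R$. A representation $\Phi\in\mathbb R^{n\times k}$ and a head $w\in\mathbb R^{k\times h}$ predict $V$ by $\Phi w$. We assume $1\le k<\operatorname{rank}R$, so the representation must choose what to keep.

We write $\|\cdot\|$ for the Frobenius norm and $\|Y\|_D=\|D^{1/2}Y\|$. The best error achievable with $r$ features is
$$\mathrm{OPT}_r=\min_{\operatorname{rank}Y\le r}\|Y-V\|_D^2 .$$

### 2.1 TD-learning with fixed features

Put $A=D(I-\gamma P)$ and $G=DR=AV$. Since $P$ is a non-expansion in $\|\cdot\|_D$,
$$\big|\,y^*Ay-\|y\|_D^2\,\big|\le\gamma\|y\|_D^2\qquad(y\in\mathbb C^n).\tag{1}$$
In particular, $y^*Ay$ lies in the sector $\mathcal S=\{z:|\arg z|\le\alpha\pi/2\}\cup\{0\}$.

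For fixed $\Phi$ of full rank, TD converges to $w^*_\Phi=(\Phi^TA\Phi)^{-1}\Phi^TG$. The contraction argument of Tsitsiklis and Van Roy, combined with Pythagoras' theorem, gives
$$\|\Phi w^*_\Phi-V\|_D^2\le\frac1{1-\gamma^2}\min_w\|\Phi w-V\|_D^2.\tag{2}$$

## 3 End-to-end linear TD-learning with a slow head

When both factors follow the expected semi-gradient, the dynamics are (Tang and Munos, 2023)
$$\dot w=\eta_w\,\Phi^T(G-A\Phi w),\qquad \dot\Phi=\eta_\Phi\,(G-A\Phi w)\,w^T.\tag{3}$$
Let $\epsilon=\eta_w/\eta_\Phi$.

**Definition.** A statement holds *in the slow-head regime* if for every $L\ge1$ there is $\delta>0$ with the following property. For each $\epsilon\in(0,\delta]$, the statement holds for Lebesgue-almost every initialization satisfying
$$\|\Phi_0\|\le L,\qquad\|w_0w_0^T-I\|\le\delta .\tag{4}$$
The threshold $\delta$ may depend on $(P,\gamma,R,k,L)$ and on any tolerance in the statement.

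**Remarks on the regime.** Both learning rates are positive and finite. Condition (4) places no restriction on the row space of $w_0$, so the results are global in the subspace being learned. Section 5.1 shows that the regime arises by itself from a Gaussian head and many random rewards.

Our results are expressed through the discounted autocorrelation matrix of the rewards,
$$M=G^TV=V^TA^TV,\qquad M_{ij}=\sum_{t\ge0}\gamma^t\,\mathbb E\,[R_i(x_0)R_j(x_t)],$$
where the chain is stationary. Let $\rho_1\ge\dots\ge\rho_h$ be the real parts of its eigenvalues, and put
$$\tau_k=\sum_{i>k}\rho_i .$$
The matrix $M$ vanishes on $\ker V$ and preserves $(\ker V)^\perp$, where its quadratic form is positive by (1). Hence all $\rho_i\ge0$, and $\rho_{k+1}>0$.

## 4 Value approximation error of the learned representation

Tang and Munos measure progress by the weighted error
$$E(\Phi,w)=\tfrac12\operatorname{Tr}\big((\Phi w-V)^TA(\Phi w-V)\big).$$

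**Lemma 1.** Every critical point of (3) satisfies $2E\ge\tau_k$.

On a non-reversible chain, $E$ need not decrease along trajectories. Its long-run average nevertheless comes arbitrarily close to this lower bound.

**Theorem 2.** Let $\xi>0$. In the slow-head regime, the solution of (3) is bounded and
$$\limsup_{T\to\infty}\Big|\frac1T\int_0^T2E(\Phi_t,w_t)\,dt-\tau_k\Big|\le\xi .$$

*Proof sketch.* The features track $Vw^T(ww^T)^{-1}$. The row space of $w$ then follows a perturbation of the flow of $e^{tM}$ on subspaces. Viewed as a vector in $\bigwedge^k\mathbb R^h$, it settles near a single spectral subspace. A cone inequality between pairs of trajectories shows that only a null set settles near a non-dominant one. Full proofs of all results are in the appendices. ∎

Theorem 2 requires neither an eigenvalue gap nor diagonalizability. It describes the error through *eigenvalues*, whereas $\mathrm{OPT}_r$ is determined by *singular values*. For non-normal matrices these can be far apart. Our main theorem determines how far apart they can be for TD.

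**Theorem 3.** Let $\alpha=\frac2\pi\arcsin\gamma$ and $0\le r\le k$.

(a) For every $P$ and $R$, in the slow-head regime,
$$\limsup_{T\to\infty}\frac1T\int_0^T\|\Phi_tw_t-V\|_D^2\,dt\;\le\;\frac{22\,\alpha^{-3/2}}{1-\gamma}\Big(\frac{k+1}{k+1-r}\Big)^{\alpha}\,\mathrm{OPT}_r .$$

(b) There is $c_\gamma>0$, depending only on $\gamma$, with the following property. For all $k$ and $r$, there are a deterministic cycle $P$ and rewards $R$ of rank greater than $k$ such that, in the slow-head regime,
$$\lim_{t\to\infty}\|\Phi_tw_t-V\|_D^2\;\ge\;c_\gamma\Big(\frac{k+1}{k+1-r}\Big)^{\alpha}\,\mathrm{OPT}_r .$$

*Proof sketch.* The function $g(z)=1-(1+z)^{-1/\alpha}$ has real part at most $1$ on $\mathcal S$, so $\operatorname{Re}\operatorname{Tr}g(sM)$ acts as a smoothed rank. We bound it by $r+O(s\cdot\mathrm{OPT}_r)$ and optimize over $s$. For (b), we realize a discrete fractional derivative of order $\alpha$ as the matrix $M$ of a cycle. ∎

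**Interpretation.** Part (a) is the analogue of (2) in which the competitor also chooses its features. The factor is of order $k^\alpha$ for $r=k$, and of order one for $r\le k/2$. The loss in (b) lies in the features themselves: by (2), refitting the head cannot reduce the error below $1-\gamma^2$ times its value.

## 5 Characterizing the limiting representation

We say that a matrix has a *gap at $k$* if the $k$-th largest real part of its eigenvalues exceeds the next one. Its *dominant subspace* is then the real invariant subspace of the first $k$ eigenvalues. When $M$ has a gap at $k$, let $\Pi_*$ be the orthogonal projector onto its dominant subspace.

**Theorem 4.** Suppose $M$ has a gap at $k$. In the slow-head regime, $(\Phi_t,w_t)$ converges exponentially fast, and:

1. $\Phi_\infty w_\infty=V\Pi_*$;
2. the columns of $\Phi_\infty$ span the dominant subspace of $(I-\gamma P)^{-1}RR^TD$;
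3. $E(\Phi_\infty,w_\infty)=\tau_k/2$, which is the minimum of $E$ over all critical points.

Moreover, one threshold $\delta$ works for all reward matrices in a neighborhood of $R$.

### 5.1 Random rewards and equal learning rates

With many auxiliary rewards, no separation of learning rates needs to be imposed.

**Theorem 5.** Fix any $\eta_w,\eta_\Phi,\sigma>0$ and $k<n$. Draw the following independently:

- the $h$ columns of $R$, i.i.d. with second-moment matrix $\Sigma\succ0$;
- the entries of $w_0$, i.i.d. $\mathcal N(0,\sigma^2)$;
- $\Phi_0$, from a fixed distribution with a density.

Suppose $(I-\gamma P)^{-1}\Sigma D$ has a gap at $k$. As $h\to\infty$, the solution of (3) converges with probability tending to one, and $\operatorname{span}\Phi_\infty$ tends in probability to the dominant subspace of this matrix.

For $\Sigma=D^{-1}$, this is the invariant subspace of $P$ for the $k$ eigenvalues $\mu$ with the largest $\operatorname{Re}\,(1-\gamma\mu)^{-1}$. Predicting random values thus performs a spectral decomposition of $P$ without any symmetry assumption.

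### 5.2 Nonlinear networks and sampled transitions

Let $\Phi(\theta)$ be a smooth function of parameters $\theta$, with rows $\phi_\theta(x)^T$. Its tangent kernel $K_\theta=\partial\Phi(\theta)\,\partial\Phi(\theta)^T$ acts on $\mathbb R^{n\times k}$. Along one trajectory $x_0,x_1,\dots$ of the chain, TD(0) performs
$$\begin{aligned}e_t&=R(x_t)+\gamma\,\phi_{\theta_t}(x_{t+1})^Tw_t-\phi_{\theta_t}(x_t)^Tw_t\in\mathbb R^{1\times h},\\ w_{t+1}&=w_t+\eta_t\,\phi_{\theta_t}(x_t)\,e_t,\\ \theta_{t+1}&=\theta_t+\epsilon^{-1}\eta_t\,\big(\partial_\theta\phi_{\theta_t}(x_t)\big)^Tw_te_t^T .\end{aligned}\tag{5}$$

**Theorem 6.** Suppose $M$ has a gap at $k$. For every $L\ge1$ and $\xi\in(0,1)$ there is $\delta>0$ such that the following holds. Assume $\epsilon\le\delta$ and
$$\|\Phi(\theta_0)\|\le L,\qquad L^{-1}I\preceq K_{\theta_0}\preceq LI,\qquad\sup_{\|\theta-\theta_0\|\le1/\delta}\|K_\theta-K_{\theta_0}\|_{\rm op}\le\delta .\tag{6}$$
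Draw $w_0$ uniformly among matrices with orthonormal rows, independently of the chain. Let $\eta_t=(t+t_0)^{-b}$ with $b\in(\frac34,1]$. Then for all large $t_0$, with probability at least $1-\xi$, the iterates (5) converge and $\Phi(\theta_t)w_t\to V\Pi_*$. This limit obeys the bound in Theorem 3(a).

Condition (6) is the usual stable-kernel property. With high probability, it holds for sufficiently wide tanh networks of fixed depth in the neural tangent parameterization, with a linear $k$-dimensional output and distinct unit-norm inputs (Jacot et al., 2018; Liu et al., 2020). Although the kernel of the feature network barely changes, the $k$ features and the head move by order one. The limiting prediction does not depend on the kernel.

### 5.3 Failure with a fast head

The *two time-scale dynamics* studied by Tang and Munos and by Le Lan et al. substitute $w=w_\Phi^*$ into the equation for $\Phi$ in (3).

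**Proposition 7.** Fix any $\gamma\in(0,1)$.

(a) There is a positive doubly stochastic $5\times5$ matrix $P$ with distinct real eigenvalues such that, for $R=I$ and $k=4$, the following holds. From every point in a neighborhood of some orthonormal $\Phi$, the two time-scale dynamics converge to a non-dominant invariant subspace of $P$, with $2E>\tau_k$.

(b) Let $P$ be the 3-cycle and $k=1$. For every $\epsilon>0$ there is a reward matrix, bounded independently of $\epsilon$, such that $M$ has a gap at $1$ but (3) fails to converge from almost every initialization with $\|w_0\|\le2$.

Part (a) refutes general convergence of the two time-scale dynamics to the top invariant subspace. It does not contradict the instability theorem of Le Lan et al., which is stated at matrices $\Phi$ whose columns are eigenvectors. Part (b) shows that the threshold in Theorem 4 must depend on the instance.

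## 6 Discussion on related work

**End-to-end linear TD.** Lyle et al. (2021) analyze a limit in which the head stays fixed. Here the slow motion of the head is what selects the subspace. Blier et al. (2021), Tang and Munos (2023) and Le Lan et al. (2023) relate critical points of low-rank TD to invariant subspaces, and Lemma 1 builds on that observation. Le Lan et al. also note that TD and Monte Carlo representations differ, and that complex eigenvalues can make the representation rotate. To our knowledge, no earlier result determines the subspace selected by (3) on general chains, or bounds the resulting error against the best representation.

**Nonlinear TD.** TD is gradient descent on reversible chains (Ollivier, 2018), and converges when the approximator is well conditioned relative to the irreversibility (Brandfonbrener and Bruna, 2020). Other guarantees use lazy or large-scale parameterizations (Cai et al., 2019; Zhang et al., 2020; Agazzi and Lu, 2022), sufficiently strong entropic regularization (Settai et al., 2026), or a constructed family of MDPs (Li et al., 2026). They do not address which features survive a bottleneck of size $k$.

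**Oja's flow and other tools.** The formal limit $\epsilon\to0$ of our head dynamics is Oja's flow (Oja, 1989). Tsuzuki and Ohki (2025) prove its global convergence for non-symmetric matrices with a gap. We need a statement for positive $\epsilon$, infinite time and possibly no gap. The proof uses standard ideas: slow–fast decompositions, exterior powers for Riccati flows, invariant cones, and the conserved layer imbalance (Du et al., 2018). The sampling argument uses the Poisson equation, as in Benveniste et al. (1990).

**Non-normal matrices.** The role of the sector angle in Theorem 3 is inspired by the classical theory of sectorial Volterra operators (Gohberg and Krein, 1969). The ratio $(k+1)/(k+1-r)$, with exponent one, also governs column subset selection (Guruswami and Sinop, 2012).

## 7 Conclusion

With a slow head, TD-learning finds a representation that competes with the best one on every finite irreducible chain. We have determined the worst-case order of its approximation factor and, under a gap, its limit.

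The analysis has limits. The threshold $\delta$ is not explicit, the head must start near-isotropic, and the nonlinear result requires a stable kernel. Polynomial sample bounds and the control setting remain open.

# Appendices

## A Derivation of the slow–fast system

Rescale time so that $\eta_w=1$. The positive constants $c,C$ may change from line to line. They may depend on the instance, on $L$, and on auxiliary norms once these are fixed, but not on $\epsilon$ or $\delta$. We always take $\epsilon\le\delta$ with $\delta$ small. Derivatives of norms are right derivatives.

Define
$$W=w^T,\quad S=W^TW,\quad\Pi=WS^{-1}W^T,\quad Z=\Phi-VWS^{-1},\quad F=(I-\Pi)M\Pi .$$
Where $S$ is invertible, $(W,Z)$ are smooth coordinates. We have
$$\Phi w=V\Pi+ZW^T,\qquad G-A\Phi w=G(I-\Pi)-AZW^T.$$
Substituting into (3) gives $\epsilon\dot\Phi=-AZS$ and
$$\dot W=FW+N,\qquad N=FW(S^{-1}-I)+(I-\Pi)G^TZ-WZ^TA^T\Phi,\tag{7}$$
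$$\dot Z=-\epsilon^{-1}AZS-V\tfrac{d}{dt}(WS^{-1}),\qquad\dot S=-\Phi^TAZS-SZ^TA^T\Phi .\tag{8}$$
In particular, $\Gamma=S-\epsilon\Phi^T\Phi$ is conserved.

We work on the compact set
$$\mathcal D=\big\{\|S-I\|\le\tfrac12,\ \|Z\|\le L(L+2\|V\|)+1\big\}.$$
There $\|\dot W\|\le C(\|F\|+\|Z\|)$. By (1),
$$\langle Z,AZS\rangle=\operatorname{Tr}(S^{1/2}Z^TAZS^{1/2})\ge c\|Z\|^2.$$
Hence
$$\tfrac d{dt}\|Z\|\le-\tfrac c\epsilon\|Z\|+C\|F\|.\tag{9}$$

Starting from (4), inequality (9) gives $\|Z_t\|\le e^{-ct/\epsilon}\|Z_0\|+C\epsilon$. Conservation of $\Gamma$ gives $\|S_t-I\|\le C\delta$. So the solution never leaves $\mathcal D$, and for $t\ge1$ it lies in
$$\mathcal D'=\{\|S-I\|\le C_0\delta,\ \|Z\|\le C_0\epsilon\}$$
for a fixed constant $C_0$. On $\mathcal D'$ we have $\|N\|\le C\delta$.

## B Proofs

### B.1 Proof of Lemma 1

At a critical point, let $\Pi$ be the orthogonal projector onto the row space of $w$, of whatever rank. The equation $A(V-\Phi w)w^T=0$ gives $\Phi w=V\Pi$. The other equation becomes $\Phi^TG(I-\Pi)=0$. Multiplying it by $w^T$ gives $\Pi M^T(I-\Pi)=0$.

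Thus the range of $\Pi$ is $M$-invariant, and $\operatorname{Tr}(\Pi M)$ is a sum of at most $k$ eigenvalues of $M$. Since all $\rho_i\ge0$, we get $2E=\operatorname{Tr}M-\operatorname{Tr}(\Pi M)\ge\tau_k$. ∎

### B.2 Proof of Theorem 2

Boundedness was shown in Appendix A.

**Step 1: exterior powers.** For an $h\times h$ matrix $B$, define $\mathbf B$ on $\bigwedge^k\mathbb R^h$ by
$$\mathbf B(v_1\wedge\dots\wedge v_k)=\sum_i v_1\wedge\dots\wedge Bv_i\wedge\dots\wedge v_k .$$
The eigenvalues of $\mathbf M$ are the sums of $k$ eigenvalues of $M$ with distinct indices. Let $\ell_1>\ell_2>\dots$ be their distinct real parts, so that $\ell_1=\rho_1+\dots+\rho_k$. Call the corresponding real spectral subspaces $\mathcal L_j$ *levels*.

Let $\Lambda$ act as multiplication by $\rho$ on the spectral subspace of $M$ with real part $\rho$. Then $\Lambda$ is diagonalizable over $\mathbb R$, and $\mathcal L_j$ is the $\ell_j$-eigenspace of $\mathbf\Lambda$.

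Let $\chi=\min_j(\ell_j-\ell_{j+1})$, with $\chi=1$ if there is only one level. Put $\nu=\min(\chi/100,\xi/4)$. By the real Jordan form, there is an inner product in which the levels are orthogonal and the symmetric part of $(\mathbf M-\ell_j)|_{\mathcal L_j}$ has operator norm at most $\nu$. Fix it, and denote its norm by $|\cdot|$.

Let $\omega$ be the wedge product of the columns of $W$, and let $p=p(W)=\omega/|\omega|$. In the standard norms, $y^T(I-\Pi)y=\|y\wedge p\|^2/\|p\|^2$. So $\Pi$ and $F$ are Lipschitz functions of $p$.

Since $FW=MW-W(S^{-1}W^TMW)$, equation (7) gives, on $\mathcal D'$,
$$\dot p=\mathbf Mp-\langle p,\mathbf Mp\rangle p+\zeta,\qquad\tfrac d{dt}\log|\omega|=\langle p,\mathbf Mp\rangle-\operatorname{Tr}(\Pi M)+O(\delta).\tag{10}$$
Here $\zeta$ is the derivative of $p(W)$ in the direction $N$, so $|\zeta|\le C\delta$.

**Step 2: every trajectory settles near one level.** Let $p_j$ be the component of $p$ in $\mathcal L_j$, and let $y_j=\sum_{i\le j}|p_i|^2$. By (10),
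$$\dot y_j\ge2(\chi-2\nu)\,y_j(1-y_j)-C\delta .$$
For a suitable constant $C_1$, the right side is at least $\delta$ on $[C_1\delta,1-C_1\delta]$. Hence each $y_j$ either stays below $C_1\delta$ for all $t\ge1$, or eventually stays above $1-C_1\delta$.

The last $y_j$ equals $1$. For the first index $j$ of the second kind, we eventually have
$$|p_j|^2\ge1-2C_1\delta.\tag{11}$$
Let $\mathbf H$ be the symmetric part of $\mathbf M-\ell_j$. Under (11), $|\mathbf Hp|\le\nu+C\sqrt\delta\le2\nu$.

**Step 3: a cone inequality.** Fix $j\ge2$. Let $\mathcal T$ be the compact set of points whose entire forward trajectory lies in $\mathcal D'$ and satisfies (11). Take two trajectories in $\mathcal T$, and write $[\cdot]$ for the difference of a quantity between them. Split $[p]=u+v$, where $u$ is the component in the levels $i<j$. Put
$$e=\delta\|[W]\|+\|[Z]\|+\|[\Gamma]\|.$$

Each term of $N$ contains a factor $S^{-1}-I$ or $Z$, of size $O(\delta)$. Also $[S]=[\Gamma]+\epsilon[\Phi^T\Phi]$. Therefore $\|[N]\|+|[\zeta]|\le Ce$.

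The equation for $p$ is unchanged if $\mathbf M$ is replaced by $\mathbf M-\ell_j$. The bound $|\mathbf Hp|\le2\nu$ on both trajectories gives $\big|[\langle p,\mathbf Hp\rangle p]\big|\le6\nu\,|[p]|$. We obtain
$$\begin{aligned}\tfrac d{dt}|u|&\ge(\chi-\nu)|u|-6\nu(|u|+|v|)-Ce,\\ \tfrac d{dt}|v|&\le\nu|v|+6\nu(|u|+|v|)+Ce,\\ \tfrac d{dt}\|[W]\|&\le C(|u|+|v|+e),\\ \tfrac d{dt}\|[Z]\|&\le-\tfrac c\epsilon\|[Z]\|+C\|[W]\|.\end{aligned}$$
For the third line, write $FW=(F-F^T)W$. The matrix $F-F^T$ is skew-symmetric, so $(F-F^T)[W]$ does not change $\|[W]\|$, and $\|[F]\|\le C|[p]|$. The fourth line follows from (8), since $\|Z\|\le C_0\epsilon$ cancels the factor $\epsilon^{-1}$ in front of $[S]$.

For $\beta\in(0,1)$, define
$$Q=|u|-|v|-\beta\|[W]\|-\beta^2\|[Z]\|-\beta^{-1}\|[\Gamma]\|.$$
Since $[\Gamma]$ is constant,
$$\begin{aligned}\dot Q-\tfrac\chi2Q\ \ge\ &\big(\tfrac\chi2-13\nu-C\beta\big)(|u|+|v|)+\big(\tfrac{\chi\beta}2-C\beta^2-C\delta\big)\|[W]\|\\&+\big(\tfrac{c\beta^2}\epsilon-C\big)\|[Z]\|+\big(\tfrac\chi{2\beta}-C\big)\|[\Gamma]\|.\end{aligned}$$
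Choose first $\beta$ and then $\delta$ small, so that all four coefficients are nonnegative. A positive $Q$ would then grow exponentially, but $Q$ is bounded. Hence
$$Q\le0\quad\text{for every pair of points of }\mathcal T.\tag{12}$$

**Step 4: $\mathcal T$ is null.** Consider the compact set $\mathcal O=\{W:W^TW=I,\ p(W)\in\mathcal L_j\}$. Fix $\bar W\in\mathcal O$, with associated $\bar p$ and $\bar\Pi$.

Since $\bar p$ is an eigenvector of $\mathbf\Lambda$, the range of $\bar W$ is preserved by every $e^{s\Lambda}$. So $\Lambda$ has an eigenbasis $b_1,\dots,b_h$ whose first $k$ vectors span this range. Because $\ell_j<\ell_1$, there are $i\le k<i'$ such that $b_{i'}$ has a larger eigenvalue than $b_i$. Let $B$ send $b_i$ to $b_{i'}$ and the other basis vectors to zero. Then $\mathbf B\bar p$ is a nonzero vector in a level of index less than $j$.

Put $B'=(I-\bar\Pi)B\bar\Pi$ and $J=B'-B'^T$. The columns of $J\bar W-B\bar W$ lie in the range of $\bar W$. Hence, along $s\mapsto e^{sJ}\bar W$ at $s=0$,
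$$\partial_sp=\mathbf B\bar p,\qquad\|J\bar W\|=\|B'\|\le\|\partial_s\Pi\|\le C\,|\mathbf B\bar p|.$$
This $C$ does not depend on $\bar W$, so we may assume $C\beta\le\frac12$.

By continuity, there are a neighborhood $\mathcal N$ of $\bar W$ and numbers $s_0,c_0>0$, independent of $\delta$, with the following property. For $W\in\mathcal N$ and $0<s\le s_0$, the pair $(e^{sJ}W,Z)$, $(W,Z)$ satisfies
$$|u|-|v|-\beta\|[W]\|\ge c_0s .$$
For this pair $[Z]=0$, and $[S]=0$ because $e^{sJ}$ is orthogonal. So $\|[\Gamma]\|=O(\epsilon s)$, and $Q>0$ once $\delta$ is small.

By (12), the images of $\mathcal T\cap\{W\in\mathcal N\}$ under the isometries $(W,Z)\mapsto(e^{sJ}W,Z)$, $0\le s\le s_0$, are therefore pairwise disjoint. They have equal volume and lie in a bounded set, so that volume is zero.

Finitely many such neighborhoods cover $\mathcal O$. By compactness, for small $\delta$ they contain the $W$-coordinate of every point of $\mathcal T$. (If $\mathcal O$ is empty, so is $\mathcal T$.) Thus $\mathcal T$ is null. So are its preimages under the flow at integer times, since the flow maps are local diffeomorphisms. Almost every trajectory therefore satisfies (11) with $j=1$ from some time on.

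**Step 5: the average error.** On such a trajectory, eventually $|\langle p,\mathbf Mp\rangle-\ell_1|\le2\nu$. The function $\log|\omega|$ is bounded on $\mathcal D$. Averaging (10) shows that the time average of $\operatorname{Tr}(\Pi M)$ is asymptotically within $2\nu+C\delta$ of $\ell_1$. Finally, $2E=\operatorname{Tr}M-\operatorname{Tr}(\Pi M)+O(\epsilon)$ on $\mathcal D'$, and $\operatorname{Tr}M-\ell_1=\tau_k$. ∎

### B.3 Proof of Theorem 3(a)

Let $q=1/\alpha>1$ and $g(z)=1-(1+z)^{-q}$, which is analytic on $\operatorname{Re}z>-1$.

**Lemma 8.** For every $s>0$,
$$\sum_{i=1}^hg(s\rho_i)\le r+2e\,q^{3/2}s\cdot\mathrm{OPT}_r .$$

*Proof.* Put $\tilde A=D^{-1/2}AD^{-1/2}$ and $\tilde V=D^{1/2}V$. For complex $x$ we have $\|x-\tilde Ax\|\le\|x\|$, so $\|\tilde Ax\|^2\le2\operatorname{Re}x^*\tilde Ax$. That is, the Hermitian part of $\tilde A^{-1}$ is at least $\frac12I$.

Let $B$ be real symmetric and positive semidefinite, and let $\operatorname{Re}z<0$. The Hermitian part of $\tilde A^{-1}-B/z$ is also at least $\frac12I$. Hence
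$$\|(z-\tilde AB)^{-1}\tilde A\|_{\rm op}=|z|^{-1}\|(\tilde A^{-1}-B/z)^{-1}\|_{\rm op}\le2/|z| .$$
The nonzero eigenvalues of $\tilde AB$ are those of $B^{1/2}\tilde AB^{1/2}$, so they lie in $\mathcal S$ by (1).

Apply Cauchy's formula to $g'$ along the line $\operatorname{Re}z=-a$, where $a=1/(q+1)$. The arc at infinity contributes nothing. On this line, $|1+z|^{-q}\le(1+1/q)^q\le e$. By Cauchy–Schwarz,
$$\|g'(\tilde AB)\tilde A\|_{\rm op}\le\frac{qe}\pi\int\frac{|dz|}{|z|\,|1+z|}\le\frac{qe}{\sqrt{a(1-a)}}=e\sqrt q\,(q+1)\le2e\,q^{3/2}.\tag{13}$$

By the singular value decomposition, $\tilde V\tilde V^T=B_0+B_1$, where $B_0,B_1\succeq0$, $\operatorname{rank}B_0\le r$ and $\operatorname{Tr}B_1=\mathrm{OPT}_r$. For $u\in[0,1]$, define
$$\varphi(u)=\operatorname{Re}\operatorname{Tr}g\big(s\tilde A(B_0+uB_1)\big).$$
We use three facts.

- On $\mathcal S$ we have $|\arg(1+z)|\le\pi/(2q)$, so $\operatorname{Re}g\le1$. Since $g(0)=0$, it follows that $\varphi(0)\le r$.
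- By (13), $\varphi'(u)=s\operatorname{Re}\operatorname{Tr}\big(g'(s\tilde A(B_0+uB_1))\tilde AB_1\big)\le2e\,q^{3/2}s\operatorname{Tr}B_1$.
- The nonzero eigenvalues of $\tilde A\tilde V\tilde V^T$ are those of $\tilde V^T\tilde A\tilde V=M^T$. On $\mathcal S$ we have $\operatorname{Re}g(z)\ge1-|1+z|^{-q}\ge g(\operatorname{Re}z)$. So $\varphi(1)\ge\sum_ig(s\rho_i)$.

Together these prove the lemma. ∎

Put $m=k+1-r\ge1$ and $\kappa=(k+1)/m$. Choose $s$ so that
$$y:=s\rho_{k+1}=(2\kappa)^\alpha-1 .$$
Then $g(y)=1-\frac m{2(k+1)}\ge\frac12$.

On $[0,\infty)$, $g$ is increasing and concave, with $g(0)=0$. Thus $g(s\rho_i)\ge g(y)$ for $i\le k+1$, and $g(s\rho_i)\ge g(y)\rho_i/\rho_{k+1}$ for $i>k+1$. It follows that
$$\sum_ig(s\rho_i)-r\ \ge\ \frac m2+g(y)\Big(\frac{\tau_k}{\rho_{k+1}}-1\Big)\ \ge\ \frac{\tau_k}{2\rho_{k+1}} .$$
Lemma 8 and $y\le2\kappa^\alpha$ now give
$$\tau_k\le8e\,\alpha^{-3/2}\kappa^\alpha\,\mathrm{OPT}_r .\tag{14}$$
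By (1), $\|\Phi w-V\|_D^2\le2E/(1-\gamma)$. Apply Theorem 2 with $\xi=\tau_k/100$, and note that $1.01\cdot8e<22$. ∎

### B.4 Proof of Theorem 3(b)

Let $\vartheta=\arcsin\gamma=\alpha\pi/2$.

**Lemma 9.** Suppose a real $h\times h$ matrix $M$ satisfies $|\operatorname{Im}x^*Mx|<\tan\vartheta\,\operatorname{Re}x^*Mx$ for all complex $x\ne0$. Then on every sufficiently long deterministic cycle there is $V$ of rank $h$ with $V^TA^TV=M$.

*Proof.* The claim is invariant under real congruence of $M$. Normalize the symmetric part to $I$, and then block-diagonalize the skew part orthogonally. We may thus assume that $M$ is a direct sum of blocks $(1)$ and $I+tJ$, where $|t|<\tan\vartheta$ and $J=\begin{pmatrix}0&1\\-1&0\end{pmatrix}$.

On the $n$-cycle, the real Fourier planes with frequencies $\phi\in\frac{2\pi}n\mathbb Z\cap(0,\pi)$ are $P$-invariant and mutually orthogonal. In a suitably scaled basis of such a plane, the form $(f,f')\mapsto f^TA^Tf'$ has matrix $I\pm t(\phi)J$, where
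$$t(\phi)=\frac{\gamma\sin\phi}{1-\gamma\cos\phi}.$$
Either sign is available, by swapping the basis vectors. At $\cos\phi=\gamma$ we have $t(\phi)=\tan\vartheta$. So for large $n$ there are $2h$ planes on which $t(\phi)$ exceeds every required $|t|$.

For a block $I+tJ$, take two unused planes, with bases $(f_1,f_2)$ and $(f_1',f_2')$ of opposite signs. The vectors $\sqrt\mu f_i+\sqrt{1-\mu}f_i'$ realize the corresponding convex combination of the two forms. This equals $I+tJ$ for some $\mu\in[0,1]$. For a block $(1)$, take one vector in an unused plane. These vectors are the columns of $V$. ∎

The function
$$f(z)=\Big(\frac{1-z}{1+z}\Big)^\alpha=\sum_{j\ge0}c_jz^j$$
has real coefficients with $c_0=1$. It belongs to the Hardy space $H^1$, since $\alpha<1$. Its boundary values are $|\tan(\phi/2)|^\alpha e^{\mp i\vartheta}\in\mathcal S$.

Let $H_s=(c_{i-j})$ be the lower triangular $s\times s$ Toeplitz matrix. All its eigenvalues equal $1$, and
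$$x^*H_sx=\frac1{2\pi}\int_{-\pi}^\pi f(e^{i\phi})\Big|\sum_jx_je^{ij\phi}\Big|^2d\phi\ \in\mathcal S .$$
For the unit vector $x=s^{-1/2}\mathbf 1$, the squared sum is at most $\min\{s,\pi^2/(s\phi^2)\}$. Splitting the integral at $|\phi|=1/s$ and $|\phi|=\pi/2$ gives
$$x^TH_sx\le C_\gamma s^{-\alpha}.\tag{15}$$

Let $m=k+1-r$ and $h=k+m$, so that $h-r=2m-1$. Partition the $h$ coordinates into $2m-1$ blocks of sizes
$$s_i\ge s:=\Big\lfloor\frac h{2m-1}\Big\rfloor\ge\frac{k+1}{4m}.$$
Define
$$M=\bigoplus_iH_{s_i}+h^{-1}s^{-\alpha}\operatorname{diag}(1,2,\dots,h).$$
The diagonal term makes the sector inequality strict. Lemma 9 therefore supplies a cycle $P$ and a matrix $V$, and we set $R=(I-\gamma P)V$, which has rank $h>k$.

The eigenvalues of $M$ are distinct, real and at least $1$. By Theorem 4, proved independently below, and by (1), the limiting error of TD is at least $\tau_k/(1+\gamma)\ge m/2$.

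Let the columns of $Y$ be the $h-r$ normalized indicator vectors of the blocks. The matrix $V(I-YY^T)$ has rank $r$. By (1) and (15),
$$\mathrm{OPT}_r\le\|VY\|_D^2\le\frac{\operatorname{Tr}(Y^TMY)}{1-\gamma}\le\frac{2m\,(C_\gamma+1)\,s^{-\alpha}}{1-\gamma}.$$
Dividing the two bounds and using $s\ge(k+1)/(4m)$ proves the claim. ∎

### B.5 Proof of Theorem 4

Choose an orthogonal matrix $[U_*,U_\perp]$ with $U_*U_*^T=\Pi_*$. In this basis, $M$ is block upper triangular, with blocks $M_{11},M_{12},M_{22}$. For $\Pi$ near $\Pi_*$, use the graph coordinate $X=U_\perp^TW(U_*^TW)^{-1}$. By (7),
$$\dot X=M_{22}X-XM_{11}-XM_{12}X+O(\|N\|).$$
Because of the gap, the linear part is Hurwitz. It therefore contracts some Euclidean norm, which we denote by $|X|$.

We have $\|F\|\le C|X|$ and $\|N\|\le C(\|S-I\|\,|X|+\|Z\|)$. So there is $r_0>0$ such that, on
$$\mathcal G=\mathcal D\cap\{|X|<r_0,\ \|S-I\|<r_0\},$$
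we have $\frac d{dt}|X|\le-c|X|+C\|Z\|$. Combining this with (9), for small $\epsilon$,
$$\Psi:=|X|+\sqrt\epsilon\,\|Z\|\quad\text{satisfies}\quad\dot\Psi\le-c\Psi\ \text{ on }\mathcal G.\tag{16}$$

With a gap, $\mathcal L_1$ is the line spanned by $p(U_*)$. By Step 4 of B.2, almost every trajectory eventually satisfies $\|\Pi-\Pi_*\|\le C\sqrt\delta$, and so stays in $\mathcal G$. Then $X$ and $Z$ decay exponentially, and so do $\dot W$ and $\dot\Phi$. The parameters converge, and $\Phi_\infty w_\infty=V\Pi_*$.

The columns of $\Phi_\infty$ span the range of $VU_*$. This range has dimension $k$, because $G^TVU_*=U_*M_{11}$ with $M_{11}$ invertible. The matrix $VG^T=(I-\gamma P)^{-1}RR^TD$ has the same nonzero eigenvalues as $M$, and $(VG^T)VU_*=VU_*M_{11}$. This proves item 2. Item 3 follows from $2E=\operatorname{Tr}((I-\Pi_*)M)=\tau_k$ and Lemma 1.

For the last claim, let $\|R'-R\|\le\delta$, with corresponding matrix $M'$. Write (7) for $R'$, but keep $F$ defined by $M$, and add $(I-\Pi)(M'-M)W$ to the remainder $N$. This term has size and Lipschitz constant $O(\delta)$, so Steps 1–4 of B.2 are unchanged. The dominant subspace depends continuously on $R'$. Hence (16), applied with $M'$, holds with uniform $r_0$ and $c$, and the same conclusion follows. ∎

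### B.6 Proof of Theorem 5

Divide $w$ and $R$ by $\sigma\sqrt h$. The new variables satisfy (3) with
$$\epsilon=\frac{\eta_w}{\eta_\Phi\sigma^2h}\to0.$$
Condition on $R$ and let $h\ge n+k$. Rotate $\mathbb R^h$ so that the rescaled reward becomes $[R_h,0]$, where $R_h=\sigma^{-1}(RR^T/h)^{1/2}$ is $n\times n$. The law of $w_0$ is unchanged.

Split $w=[w',w'']$ accordingly. Since $\dot w''=-\eta_w\Phi^TA\Phi w''$, the row space of $w''$ is constant. Express $w''$ in a uniformly random orthonormal basis of that space. This gives an equivalent instance of (3) with $n+k$ reward columns, whose initial condition has a density.

By the law of large numbers, $R_h\to\sigma^{-1}\Sigma^{1/2}$ and $w_0w_0^T\to I$ in probability. For the limiting reward, the nonzero eigenvalues of $M$ are the $n$ eigenvalues of $\sigma^{-2}(I-\gamma P)^{-1}\Sigma D$. They have positive real parts, so $M$ has a gap at $k$.

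Choose $L$ so that $\|\Phi_0\|\le L$ with probability arbitrarily close to one. The locally uniform form of Theorem 4 applies, and its exceptional null set has probability zero. Item 2 of that theorem and continuity of the dominant subspace finish the proof. ∎

### B.7 Proof of Theorem 6

**The mean dynamics.** Write the mean ODE of (5) as $\dot z=f(z)$, with $z=(\theta,W)$. Equation (7) and the formula for $\dot S$ still hold, while $\epsilon\dot\Phi=-K_\theta(AZS)$.

As long as $\|\theta-\theta_0\|\le1/\delta$ and $(W,Z)\in\mathcal D$, condition (6) gives
$$\langle Z,K_{\theta_0}^{-1}K_\theta(AZS)\rangle\ge(c-C\delta)\|Z\|^2 .$$
So (9) and (16) hold when $Z$ is measured in the equivalent norm $\langle Z,K_{\theta_0}^{-1}Z\rangle^{1/2}$. In particular, $\|Z_t\|\le L\|Z_0\|+C\epsilon$.

Integrate (9), and use $\|\dot S\|\le C\|Z\|$ and $\epsilon\|\dot\theta\|\le C\|Z\|$. This yields
$$\int_0^t\|Z\|+\|S_t-I\|+\epsilon\int_0^t\|\dot\theta\|\ \le\ C\epsilon\Big(1+\int_0^t\|F\|\Big).\tag{17}$$

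The flow $\dot W=FW$ preserves $S=I$ and moves the range of $W$ by $e^{tM}$. This range converges to the dominant subspace unless the $\mathcal L_1$-component of $\omega$ vanishes initially. That component is a nonzero polynomial in $W_0$ whose vanishing depends only on the range, so the exception has probability zero. Choose $T$ such that this flow has $|X_T|\le r_0/8$ on an event of probability at least $1-\xi/2$. Fix $w_0$ in this event.

By (17), $\int_0^T\|N\|\le C\epsilon$, where constants may now depend on $T$. Grönwall's inequality then gives $\Psi_T\le r_0/4$ for the true dynamics. After time $T$, inequality (16) bounds $\int\|F\|$ by a constant.

Thus (17) keeps $\|S-I\|\le C\epsilon$ and $\|\theta-\theta_0\|\le C$, with $C$ independent of $\delta$, $\epsilon$ and the network. For small $\delta$, the solution cannot exit any of the regions in which these estimates were derived. It converges to a point $z_\infty$ in their interior, with $\Psi(z_\infty)=0$.

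**Stability under summable errors.** From here on, the network, $\epsilon$ and $w_0$ are fixed, and constants may depend on them. On a small ball around $z_\infty$, the function $\Psi$ is Lipschitz and $\|f\|\le C\Psi$.

Consider a path with $\dot{\tilde z}=f(\tilde z)+\iota(t)$. In that ball it satisfies $\dot\Psi\le-c\Psi+C\|\iota\|$. Its length from a time $t_1$ until it leaves the ball is therefore at most $C(\Psi_{t_1}+\int\|\iota\|)$.

Combine this with Grönwall's inequality on $[0,t_1]$, for a large fixed $t_1$. If $\|\tilde z_0-z_0\|+\int_0^\infty\|\iota\|$ is small enough, then $\tilde z$ stays within distance $1$ of the ODE orbit and converges to a zero of $\Psi$.

**Sampling.** Multiply the update direction in (5) by a smooth, compactly supported cutoff that equals $1$ within distance $2$ of the orbit. Call the result $\hat f(z,y_t)$, where $y_t=(x_t,x_{t+1})$, and continue to call its stationary mean $f$.

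The chain $y_t$ is finite and irreducible. So the Poisson equation
$$\hat f(z,y)-f(z)=\psi(z,y)-\bar\psi(z,y),\qquad\bar\psi(z,y)=\mathbb E[\psi(z,y_1)\mid y_0=y],$$
has a solution that is bounded and Lipschitz in $z$. The noise $\hat f(z_t,y_t)-f(z_t)$ equals
$$\big(\psi(z_t,y_{t+1})-\bar\psi(z_t,y_t)\big)+\big(\psi(z_t,y_t)-\psi(z_{t+1},y_{t+1})\big)+O(\eta_t).$$
The first term is a bounded martingale difference, and the second can be summed by parts. Hence the tails
$$m_t=\sum_{s\ge t}\eta_s\big(\hat f(z_s,y_s)-f(z_s)\big)$$
exist and tend to zero almost surely, and $\mathbb E\|m_t\|\le C(t+t_0)^{1/2-b}$.

The sequence $\tilde z_t=z_t+m_t$ satisfies $\tilde z_{t+1}=\tilde z_t+\eta_tf(z_t)$. Interpolate it linearly with time steps $\eta_t$. The resulting error obeys
$$\mathbb E\int_0^\infty\|\iota\|\le C\sum_t\eta_t\big(\mathbb E\|m_t\|+\eta_t\big)=O(t_0^{3/2-2b})\to0\quad\text{as }t_0\to\infty.$$
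Also $\sup_t\|m_t\|\to0$ in probability, by Doob's inequality.

So, with probability tending to one, the cutoff is never active and $z_t$ converges to a zero of $\Psi$. At such a point, $\Phi w=V\Pi_*$. Dominated convergence over $w_0$ gives probability at least $1-\xi$ for large $t_0$. The error bound follows from (1) and (14). ∎

### B.8 Proof of Proposition 7

**(a)** Let $O$ be a $5\times5$ orthogonal matrix with first column $\mathbf 1/\sqrt5$. For small $\sigma,\nu>0$, put
$$Y=\begin{pmatrix}\nu&\sigma&\sigma\\0&2\nu&\sigma\\0&0&-\nu\end{pmatrix},\qquad P=\tfrac15\mathbf 1\mathbf 1^T-\gamma^{-1}O\operatorname{diag}(0,Y,0)\,O^T .$$
This matrix is positive and doubly stochastic, with eigenvalues $1,\ \nu/\gamma,\ 0,\ -\nu/\gamma,\ -2\nu/\gamma$.

In the basis $O$, we have $I-\gamma P=\operatorname{diag}(B,1)$, where $B=\operatorname{diag}(1-\gamma,I+Y)$. Let $\Phi_*$ consist of the first four basis vectors. Its span is invariant and omits the eigenvalue $0$, so it is not dominant. At this subspace,
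$$2E=\tfrac15>\tfrac1{5(1+2\nu)}=\tau_4.$$

Put $B_\Phi=\Phi^T(I-\gamma P)\Phi$. Up to a positive constant, the two time-scale dynamics are
$$\dot\Phi=\big(\Phi-(I-\gamma P)\Phi B_\Phi^{-1}\Phi^T\Phi\big)B_\Phi^{-T}.$$
Let $x$ be the last row of $\Phi$. The field vanishes when $x=0$, so $\|\dot\Phi\|\le C\|x\|$ near $\Phi_*$. Moreover $\dot x=xH(\Phi)$, where $H$ is smooth and $H(\Phi_*)=(B-I)(B^TB)^{-1}$.

One eigenvalue of $H(\Phi_*)$ is $-\gamma/(1-\gamma)^2$. The others are the roots of
$$\det\big(z(I+Y)^T(I+Y)-Y\big)=c_3z^3+c_2z^2+c_1z+2\nu^3 .$$
At $\nu=0$, expansion gives $c_3=1$, $c_2=2\sigma^2+\sigma^2(1-\sigma)^2$ and $c_1=\sigma^3$. For fixed $\sigma$ and small $\nu>0$, all coefficients are therefore positive, and $c_2c_1>2\nu^3c_3$. By the Routh–Hurwitz criterion, $H(\Phi_*)$ is Hurwitz.

So $x$ decays exponentially while $\Phi$ is near $\Phi_*$, and the total motion of $\Phi$ is $O(\|x_0\|)$. Every sufficiently close trajectory converges to a full-rank matrix with $x=0$, which has the same span as $\Phi_*$.

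**(b)** Identify $\mathbb R^3$ with $\mathbb R\oplus\mathbb C$ through the orthonormal Fourier basis, with $e_0$ the constant vector. Then $A=\operatorname{diag}(a,b)$, where
$$a=\tfrac13(1-\gamma),\qquad b=\tfrac13(1-\gamma e^{2\pi i/3})=b_1+ib_2,\qquad b_1>0,\ b_2\ne0.$$
Choose $R$ so that $G=\operatorname{diag}(a,\sqrt\mu)$, with $\mu>0$. The eigenvalues of $M$ are $a$, $\mu/b$ and $\mu/\bar b$. The first is dominant exactly when
$$\mu<\mu_\infty:=ab_1(1+b_2^2/b_1^2).$$

By B.1, the critical points are the origin and the points $W=\omega e_0$, $\Phi=\omega^{-1}e_0$, for real $\omega\ne0$. The origin is linearly unstable, since its linearization is $\epsilon\dot\Phi=GW$, $\dot W=G\Phi$. Conservation of $\Gamma$ and $\|w_0\|\le2$ restrict the other possible limits to $\omega^2\le4+\sqrt\epsilon$.

At such a point, the linearization in the complex coordinates has characteristic equation
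$$(s+b\omega^2/\epsilon)(s+a\omega^{-2})=\mu/\epsilon .$$
Separating real and imaginary parts shows that it has a purely imaginary root only when $\mu$ equals
$$\mu_*(\omega)=ab_1\Big(1+\frac{b_2^2}{(b_1+\epsilon a\omega^{-4})^2}\Big).$$
For large $\mu$ there is a root with positive real part. By continuity, there is one for every $\mu>\mu_*(\omega)$.

Since $\omega$ is bounded, $\sup_\omega\mu_*(\omega)<\mu_\infty$. Choose $\mu$ strictly between these two numbers. Then $M$ has a gap, $R$ is bounded independently of $\epsilon$, and every possible limit is linearly unstable.

By the center-stable manifold theorem (Shub, 1987, Theorem III.7), the orbits that stay near a linearly unstable equilibrium lie in a submanifold of positive codimension. Cover the possible limits by countably many such neighborhoods, and take preimages under the flow at integer times. This shows that the convergent initializations form a null set. ∎
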